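# Tour lengths between the best and the worst for the traveling salesman problem with small integer distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in the symmetric traveling salesman problem with distances 1 and 2, every integer between the best and the worst tour length is the length of a tour, unless the edges of one distance form a spanning complete bipartite graph or a Hamiltonian cycle. In these two cases we determine the missing values. Given two tours and an integer $L$ between their lengths, we find a tour of length $L$, or show that none exists, in time $O(n^2)$. With distances 1, 2 and 3 the same task is **NP**-hard. We then consider distances in $\{0,\dots,M\}$, symmetric or not. We prove that the set of tour lengths is periodic, with period at most $3M$, outside a margin of $O(M^2)$ at each end. This order of magnitude for the margin is best possible. Finally, if $L$ lies between the lengths of two given tours with such a margin on both sides, the task above can be solved in time $2^{O(M)}n^{O(1)}$.

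## 1 Introduction

An instance of the traveling salesman problem (TSP) is a complete graph $K_n$, $n\geqslant 3$, with an integer distance on every edge. A *tour* is a Hamiltonian cycle, and its *length* is the sum of its distances. We write TSP12 for the symmetric problem in which every distance is 1 or 2.

Let $\beta$ and $\omega$ be the smallest and the largest tour length, and put $\Delta=\omega-\beta$. Differential approximation judges a tour of length $\lambda$ by its position in $[\beta,\omega]$: the tour achieves ratio $\delta$ if $\omega-\lambda\geqslant\delta\Delta$. Monnot, Paschos and Toulouse [14] obtained ratio 3/4 in polynomial time for TSP12, and Amano and Makino [2] did so for arbitrary symmetric distances. We ask a question about the interval itself: *which points of $[\beta,\omega]$ are tour lengths, and can a tour of a prescribed length be found?*

In TSP12, deciding whether $n$ is a tour length is the Hamiltonian cycle problem. To separate our question from that of locating the two ends, we consider the *interpolation problem*. Its input is an instance, two tours $T^-$ and $T^+$, and an integer $L$ between their lengths. The task is to find a tour of length $L$, or to report correctly that there is none. We speak of interpolation *with margin $C$* when $L$ is also required to differ by at least $C$ from both given lengths.

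The set of tour lengths of the shortest-path metric of a graph is called its Hamiltonian spectrum by Král', Tong and Zhu [12], who determine it for cycles. For general instances, the usual tool is to transform one tour into another by small steps, as is done for almost zero-sum subgraphs in [4, 13]. For TSP12 this yields a tour whose length is within 1 of $L$, but does not say whether $L$ is attained. One exact case is classical and goes back to Chartrand and Kronk [5] (see also [6]): a Hamiltonian graph in which every Hamiltonian path has adjacent ends is a cycle, a complete graph or a balanced complete bipartite graph. This is the case $\beta=n$, $L=n+1$ of our question.

For perfect matchings, the exact problem with two edge-weights was solved in complete graphs by Karzanov [11], and in graphs of bounded independence number by El Maalouly and Steiner [7]. Gutin and Patel [10] give a fixed-parameter algorithm for finding a tour at least $k$ shorter than the average. We know of no earlier description of the set of tour lengths for all instances of TSP12, or for all instances with bounded distances.

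Here we answer the question completely for TSP12, and solve its interpolation problem in time $O(n^2)$ (theorem 1). Together with [14], this finds a tour of any attainable length in the middle half of $[\beta,\omega]$ in polynomial time. With three distances, interpolation is **NP**-hard (proposition 2).

For fixed $M$, however, both the irregularity and the hardness disappear once a margin is allowed. For distances in $\{0,\dots,M\}$, possibly asymmetric, and $C=5000M^2$, the tour lengths in $[\beta+C,\omega-C]$ are described by congruences to a single modulus $g\leqslant 3M$ (theorem 2). Interpolation with margin $C$ is solvable in deterministic time $2^{O(M)}n^{O(1)}$ (theorem 3). We have not optimized the constant 5000. A margin of order $M^2$ is necessary in theorem 2, and the dependence on $M$ in theorem 3 cannot be polynomial unless **P** = **NP**.

Throughout, $V$ is the vertex-set, $d(u,v)$ is the distance from $u$ to $v$, and $d(T)$ is the length of a tour or path $T$. A $k$-edge is an edge of distance $k$. Tours are written as cyclic sequences of vertices or paths, and $\overline{P}$ is the path $P$ reversed.

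## 2 From differential approximation to interpolation

This section records two simple facts. The first supplies the tours $T^-$ and $T^+$. It uses the affine invariance of the differential ratio, as in [14].

**Proposition 1.** *Consider a class of instances with distances in $\{a,\dots,b\}$ that is closed under $d\mapsto a+b-d$. If minimum TSP is polynomially approximable within differential ratio $\delta$ on this class, then one can compute in polynomial time tours with $d(T^-)\leqslant\beta+(1-\delta)\Delta$ and $d(T^+)\geqslant\omega-(1-\delta)\Delta$.*

**Proof.** Run the approximation algorithm on $d$ to get $T^-$, and on $a+b-d$ to get $T^+$. In the second instance a tour $T$ has length $(a+b)n-d(T)$, so the two ends of the interval are exchanged. ∎

**Lemma 1.** *Let $V$ be partitioned into at least three directed paths, called blocks, and let $T$ and $T'$ be directed tours containing all the blocks. Then $T$ can be transformed into $T'$ by $O(n^2)$ exchanges of two consecutive blocks. An exchange replaces at most three arcs. If the blocks are single vertices and directions are ignored, it replaces at most two edges.*

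**Proof.** Keep one block fixed and bubble-sort the others. When two consecutive blocks are exchanged, only the arcs before, between and after them change. For two single vertices, the middle arc is merely reversed. ∎

## 3 The tour lengths of TSP12

In this section the distances are symmetric and equal to 1 or 2. We are given tours with $d(T^-)<L<d(T^+)$, so $n\geqslant 4$. Put $w=d-1$ and $t=L-n$. We call $w$ the *weight*, and look for a tour of weight $t$.

### 3.1 Locating a jump

Walk from $T^-$ to $T^+$ as in lemma 1, with single vertices as blocks. Each step changes the weight by at most 2. If weight $t$ is never met, the walk contains two consecutive tours

$$A=(P,u,v),\qquad B=(P,v,u),\qquad w(A)=t+1,\qquad w(B)=t-1,$$

where $P=p_1\dots p_m$ and $m=n-2$. Necessarily

$$w(p_m,u)=w(v,p_1)=1,\qquad w(p_m,v)=w(u,p_1)=0.$$

We may assume that $w(u,v)=0$. Otherwise, replace $d$ by $3-d$ and $L$ by $3n-L$, and exchange the names of $u$ and $v$ and those of $A$ and $B$. This preserves all the relations above. After this *normalization*, $w(P)=t-1$. We set

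$$c_i=w(p_i,p_{i+1}),\qquad x_i=w(u,p_i),\qquad y_i=w(v,p_i),\qquad z_i=w(p_1,p_i),$$

where $c_i$ is defined for $i<m$ and $z_i$ for $i>1$. The word $x_iy_i$ is the *type* of $p_i$. Thus $p_1$ has type 01 and $p_m$ has type 10.

### 3.2 Computation of a tour of length $L$

We try two families of *candidates*. For $1\leqslant i<m$, write $P'=p_1\dots p_i$ and $P''=p_{i+1}\dots p_m$. The first family consists of the following tours.

| | Tour $T$ | $w(T)-w(P)$ | $w(T)\neq t$ means |
|---|---|---|---|
| (1) | $(P',u,P'',v)$ | $x_i+x_{i+1}-c_i+1$ | $x_i+x_{i+1}\neq c_i$ |
| (2) | $(P',v,P'',u)$ | $y_i+y_{i+1}-c_i+1$ | $y_i+y_{i+1}\neq c_i$ |
| (3) | $(P',v,\overline{P''},u)$ | $y_i+x_{i+1}-c_i$ | $y_i+x_{i+1}\neq c_i+1$ |
| (4) | $(P',u,v,P'')$ | $x_i+y_{i+1}+z_m-c_i$ | $x_i+y_{i+1}+z_m\neq c_i+1$ |
| (5) | $(P',v,u,P'')$ | $y_i+x_{i+1}+z_m-c_i$ | $y_i+x_{i+1}+z_m\neq c_i+1$ |
| (6) | $(\overline{P'},P'',u,v)$ | $z_{i+1}+y_i-c_i+1$ | $z_{i+1}+y_i\neq c_i$ |
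| (7) | $(\overline{P'},P'',v,u)$ | $z_{i+1}+x_i-c_i$ | $z_{i+1}+x_i\neq c_i+1$ |

The second family consists of the tours obtained from $A$ and from $B$ by reversing $p_{i+1}\dots p_j$, for $i\geqslant1$ and $i+2\leqslant j<m$. Such a reversal changes the weights of $A$ and $B$ by the same integer in $[-2,2]$. If neither new tour has weight $t$, this integer is neither $-1$ nor $1$, and hence

$$w(p_i,p_j)+w(p_{i+1},p_{j+1})\equiv c_i+c_j\pmod 2. \tag{8}$$

```
BEGIN *EXACT12*
      walk from T- to T+ by exchanging consecutive vertices;
      IF a tour of length L is met THEN OUTPUT it and stop FI;
      take the tours A and B of section 3.1 and normalize;
      FOR every candidate T DO
          IF w(T) = t THEN OUTPUT T and stop FI
      OD;
      OUTPUT "no tour of length L";
END. *EXACT12*
```

There are $O(n^2)$ steps in the walk and $O(n^2)$ candidates. Each is evaluated in constant time, so the algorithm runs in time $O(n^2)$.

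### 3.3 The instances on which no candidate succeeds

We now suppose that `EXACT12` reaches its last line. Conditions (1) to (8) then hold for all admissible indices. The next three lemmata refer to the normalized instance.

**Lemma 2.** *No vertex of $P$ has type 00. If $c_i=1$, then $p_i$ and $p_{i+1}$ have the same type, which is 01 or 10. If $c_i=0$, their types form one of the transitions*

$$01\to10,\qquad 10\to01,\qquad 01\to11,\qquad 11\to11,\qquad 11\to10.$$

**Proof.** Assume inductively that $p_i$ is not of type 00, which is true for $i=1$. If $c_i=1$, then (1) and (2) give $x_{i+1}=x_i$ and $y_{i+1}=y_i$, and (3) excludes type 11. If $c_i=0$, then (3) gives $x_{i+1}=y_i$, and (2) gives $y_{i+1}=1$ whenever $y_i=0$. Only the five listed transitions remain. In neither case is $p_{i+1}$ of type 00. ∎

As in the classical case [5], we finish by shifting chords along the path, here by means of (8).

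**Lemma 3.** *If type 11 does not occur, then the 1-edges form a spanning complete bipartite graph and $L$ is odd.*

**Proof.** Here $y_i=1-x_i$ for all $i$. By lemma 2, $c_i=1$ exactly when $x_i=x_{i+1}$. If $c_i=1$, then (6) reads $z_{i+1}\neq x_i=x_{i+1}$. If $c_i=0$, then (7) reads $z_{i+1}\neq1-x_i=x_{i+1}$. So $z_j=1-x_j$ for every $j\geqslant2$.

For $i<j$, let $f(i,j)$ be the residue of $w(p_i,p_j)+x_i+x_j+1$ modulo 2. We have shown that $f(i,i+1)=0$ and, since $x_1=0$, that $f(1,j)=0$. Substituting $c_i\equiv x_i+x_{i+1}+1$ and $c_j\equiv x_j+x_{j+1}+1$ in (8) gives $f(i,j)=f(i+1,j+1)$. Hence $f$ vanishes everywhere. In other words, $w(p_i,p_j)=1$ exactly when $x_i=x_j$.

Let $X=\{u\}\cup\{p_i:x_i=1\}$, so that $V\setminus X=\{v\}\cup\{p_i:y_i=1\}$. The edges of weight 0, that is, the 1-edges, are exactly those between $X$ and $V\setminus X$. The tour $B$ uses an even number of them. So $d(B)$ is even and $L=d(B)+1$ is odd. ∎

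**Lemma 4.** *If type 11 occurs, then the 1-edges are exactly the edges of $B$, and $L=n+1$.*

**Proof.** Let $p_{i+1}$ be the first vertex of type 11. By lemma 2, $p_i$ has type 01 and $c_i=0$, so (4) gives $z_m=1$. For every index $i$, conditions (4) and (5) now read

$$x_i+y_{i+1}\neq c_i,\qquad y_i+x_{i+1}\neq c_i.$$

In view of lemma 2, the first of these excludes both $c_i=1$ and the transition $01\to10$. The second excludes $10\to01$. Therefore all the $c_i$ are 0, and the types along $P$ are $01,11,\dots,11,10$.

For $2\leqslant i<m$, condition (7) gives $z_{i+1}=1$. By (8), it follows that $w(p_i,p_j)=1$ whenever $j\geqslant i+2$. So the edges of weight 0 are those of $P$ together with $p_mv$, $vu$ and $up_1$. These are the edges of $B$, and $t-1=w(B)=0$. ∎

The two cases combine to give our first main result.

**Theorem 1.** *Consider an instance of TSP12 and an integer $L$ with $\beta<L<\omega$. There is no tour of length $L$ if and only if one of the following holds:*

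1. *the 1-edges form a spanning complete bipartite graph and $L$ is odd;*
2. *the 2-edges form a spanning complete bipartite graph and $L-n$ is odd;*
3. *the 1-edges form a Hamiltonian cycle and $L=n+1$;*
4. *the 2-edges form a Hamiltonian cycle and $L=2n-1$.*

*Moreover, the interpolation problem for TSP12 is solvable in time $O(n^2)$.*

**Proof.** A tour crosses every cut an even number of times, and two tours cannot share exactly $n-1$ edges. So each of the four conditions rules out length $L$.

Now run `EXACT12` from any two tours with $d(T^-)<L<d(T^+)$. If it finds no tour, then by lemmata 3 and 4 the normalized instance satisfies condition 1 or 3. The map $(d,L)\mapsto(3-d,3n-L)$ exchanges these with conditions 2 and 4, respectively. So the original instance satisfies one of the four conditions. This proves both the converse and the correctness of the algorithm. When $L$ equals $d(T^-)$ or $d(T^+)$, interpolation is trivial. ∎

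Proposition 1 and the ratio 3/4 of [14] remove the need for given tours in the middle half of the interval.

**Corollary 1.** *Given an instance of TSP12 and an integer $L\in[\beta+\Delta/4,\ \omega-\Delta/4]$, one can find a tour of length $L$, or show that none exists, in polynomial time.*

A third distance changes the situation.

**Proposition 2.** *The interpolation problem is **NP**-hard for symmetric distances in $\{1,2,3\}$.*

**Proof.** Deciding whether a graph $G$ is Hamiltonian is **NP**-complete even when a Hamiltonian path of $G$ is given [16]. Let $a$ and $b$ be the ends of this path. We may assume that they are not adjacent. Add two vertices $a'$ and $z$. Give distance 1 to the edges of $G$ and to $az$, $za'$ and $a'b$. Give distance 2 to $a'x$ for every neighbor $x$ of $a$ in $G$, and distance 3 to all other edges. Let $n$ be the new number of vertices.

The given path extends to a tour of length $n$, and any tour through $aa'$ has length at least $n+2$. A tour of length at most $n+1$ avoids the 3-edges. It therefore consists of a Hamiltonian path of $G$ from $a$ to some vertex $x$, followed by $a'$ and $z$. Its length is $n+1$ exactly when $x$ is adjacent to $a$ in $G$. So $n+1$ is a tour length if and only if $G$ is Hamiltonian. ∎

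## 4 An extension to bounded integer distances

In this section the distances lie in $\{0,\dots,M\}$, $M\geqslant1$, and tours are directed. Symmetric instances are the special case $d(u,v)=d(v,u)$. By translation, the results apply to any $M+1$ consecutive integer distances. We put $C=5000M^2$.

### 4.1 Preprocessing the instance

**Definition 1.** A *switch* is a directed path $xaby$ on four distinct vertices. To *flip* it is to replace it by $xbay$. Its *gain* is $d(xbay)-d(xaby)$. ∎

A gain has absolute value at most $3M$, and at most $2M$ in the symmetric case. The switches $xaby$ and $xbay$ have opposite gains. Vertex-disjoint switches in a tour can be flipped independently.

The next lemma is a modular form of the classical description of the instances in which all tours have the same length (see [9]). Local changes on four vertices are used in a similar way in [10], to isolate a small exceptional part of an instance.

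**Lemma 5.** *Let $\Gamma$ be $\mathbb Z$ or $\mathbb Z_g$, and let $U\subseteq V$ with $|U|\geqslant5$. If every switch inside $U$ has gain 0 in $\Gamma$, then one can compute $p,q:U\to\Gamma$ such that $d(u,v)=p(u)+q(v)$ in $\Gamma$ for all distinct $u,v\in U$. For $\Gamma=\mathbb Z$, one can take $-M\leqslant q\leqslant M$ and $-M\leqslant p\leqslant2M$.*

**Proof.** Comparing the gains of $xaby$ and $x'aby$ shows that $D(a,b)=d(x,b)-d(x,a)$ does not depend on $x\in U\setminus\{a,b\}$. Fix $o\in U$, and put $q(o)=0$ and $q(v)=D(o,v)$ for $v\neq o$. Choosing $x\notin\{o,a,b\}$ gives $D(a,b)=q(b)-q(a)$. Hence $d(u,v)-q(v)$ does not depend on $v\in U\setminus\{u\}$. Call it $p(u)$. The bounds are immediate. ∎

In this situation we extend $p$ and $q$ by 0 outside $U$, and define the *reduced distance* $d'(u,v)=d(u,v)-p(u)-q(v)$. It vanishes inside $U$, and $d(T)-d'(T)$ has the same value for all tours $T$.

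We now select a family $F$ of vertex-disjoint switches of positive gain. Let $\nu(h)$ be the number of members of $F$ whose gain is not divisible by $h$. We call $h\in\{1,\dots,3M\}$ *light* if $\nu(h)\leqslant32(h-1)$. In particular, 1 is light. This notion is a variant of the almost divisors used for dense subset sum [8, 3].

```
BEGIN *SWITCHES*
      F ← ∅;
(a)   WHILE |F| < 240M DO
          IF some switch of positive gain is vertex-disjoint from F
             THEN add it to F ELSE fail and stop FI
      OD;
(b)   REPEAT
          g ← the largest light integer;
          IF some switch vertex-disjoint from F has a positive gain
             not divisible by g THEN add it to F FI
      UNTIL no switch was added in this round;
      OUTPUT F and g;
END. *SWITCHES*
```

We write $X$ for the set of vertices covered by $F$, and $U=V\setminus X$.

**Lemma 6.** *If $\Delta\geqslant2C$, then* `SWITCHES` *does not fail, and it runs in polynomial time. Its output satisfies $240M\leqslant|F|\leqslant432M$, and $g$ divides the gain of some member of $F$. Every switch inside $U$ has gain divisible by $g$.*

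**Proof.** Suppose that step (a) fails. Then $|X|<960M$ and every switch inside $U$ has gain 0. If $|U|\leqslant4$, then $\Delta\leqslant nM\leqslant964M^2$. Otherwise, apply lemma 5 over $\mathbb Z$. A tour has at most $2|X|$ arcs meeting $X$, and each of them has $|d'|\leqslant2M$. So $\Delta\leqslant8M|X|<7680M^2$. In both cases $\Delta<2C$.

Consider any moment of step (b), and let $h$ and $h'$ be light, possibly equal. Since $\nu(h)+\nu(h')<192M<|F|$, some gain in $F$ is divisible by their least common multiple $\ell$. In particular $\ell\leqslant3M$, and every light integer divides a gain in $F$. If $\ell\notin\{h,h'\}$, then $\ell\geqslant h+h'$, so

$$\nu(\ell)\leqslant\nu(h)+\nu(h')\leqslant32(\ell-1).$$

Thus $\ell$ is light in all cases, and every light integer divides the largest one.

As $F$ grows, the set of light integers can only shrink. So each new value of $g$ is a proper divisor of the preceding one. Every addition increases $\nu(g)$ for the current $g$, so at most $32g$ additions are made with any one value of $g$. Their total number is at most $32\cdot3M(1+\frac12+\frac14+\cdots)=192M$. The last assertion follows from the stopping rule. ∎

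### 4.2 Adjusting the residue and the length

We first show that every residue attained by a tour is attained close to any prescribed tour. The idea of shrinking a difference by a zero-sum set of local moves is used for matchings in [7].

**Lemma 7.** *Given $g\geqslant1$ and tours $T$ and $T'$, one can compute in polynomial time a tour $T''$ with $d(T'')\equiv d(T)\pmod g$ that contains all but at most $7(g-1)$ arcs of $T'$.*

**Proof.** Start with $T''=T$, and call the arcs of $T''\setminus T'$ *cuts*. Suppose that there are $k>7(g-1)$ cuts. They divide $T''$ into $k$ subpaths of $T'$, which we call *segments*.

Let $e=(u,u')$ be a cut, and let $v\neq u'$ be the successor of $u$ in $T'$. The arc $e'$ of $T''$ entering $v$ is a cut different from $e$. So $v$ begins a segment $Q$. Let $e''$ be the cut leaving $Q$. There are at least two cuts, so $Q$ is not spanning and $e''\neq e'$. Also $e''\neq e$, since otherwise $Q$ and $(u,v)$ would form a non-spanning cycle inside $T'$.

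The *move* of $e$ takes $Q$ out of the tour, closes the gap, and inserts $Q$ between $u$ and $u'$. It produces a tour, deletes only $e$, $e'$ and $e''$, and creates the arc $(u,v)$ of $T'$.

The maps $e\mapsto e'$ and $e\mapsto e''$ are permutations of the set of cuts. Hence each of the $k$ moves shares a cut with at most six others. We can therefore choose greedily $g$ moves whose triples of cuts are disjoint. Performing one of them leaves all segments, and the cuts of the other chosen moves, in place. So any subset of the chosen moves can be performed, and their changes of length add up.

Among any $g$ integers, some non-empty subfamily has sum divisible by $g$, and one is found by comparing prefix sums. Perform the corresponding moves. The residue of $d(T'')$ is unchanged and $k$ decreases. After at most $n$ rounds, $k\leqslant7(g-1)$. ∎

The final correction of the length will be a subset sum of gains. The next lemma is of the kind known for dense subset sums [8, 3]. We prove the form that we need.

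**Lemma 8.** *Let $Y$ be a non-empty finite multiset of positive integers with sum $s$. Suppose that for every $h$ with $2\leqslant h\leqslant\max Y$, at least $25(h-1)$ elements of $Y$ are not divisible by $h$. Then every integer in $[s/3,2s/3]$ is a subset sum of $Y$.*

**Proof.** Distribute the elements of $Y$ independently and uniformly into six parts. Fix $h=j+1$ and one part, and let $N$ be the number of non-multiples of $h$ in that part. Since $(11/12)^{25}<1/8$,

$$\Pr[N\leqslant j-1]\leqslant2^{j-1}\,\mathbb E[2^{-N}]\leqslant2^{j-1}(11/12)^{25j}<4^{-j}/2.$$

The sum of these probabilities over all $j$ and the six parts is less than 1. So there is a partition $Y_1,\dots,Y_6$ in which every part has at least $h-1$ non-multiples of each $h$ with $2\leqslant h\leqslant\max Y$. Number the parts so that their sums satisfy $s_1\leqslant\dots\leqslant s_6$.

We claim that, for every $a\in Y$, the subset sums of each part $Y_i$ meet all residue classes modulo $a$. Let $Z\subseteq\mathbb Z_a$ be the set of classes met. Its stabilizer under translation is $h\mathbb Z_a$ for some divisor $h$ of $a$, and the image of $Z$ in $\mathbb Z_h$ has trivial stabilizer.

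Suppose that $h\geqslant2$, and build this image from $\{0\}$ by allowing the elements of $Y_i$ one at a time. If a non-multiple $b$ of $h$ did not enlarge the current set, then this set and all later ones would be invariant under translation by $b$, which is impossible. So the set is enlarged at least $h-1$ times and becomes $\mathbb Z_h$, whose stabilizer is not trivial. This contradiction shows that $h=1$, and the claim follows.

Now let a set of integers $Z\subseteq[0,D]$ meet all classes modulo $a$. Adding $a$ to the largest element of each class gives $a$ new integers. So $Z\cup(Z+a)$ misses no more integers of $[0,D+a]$ than $Z$ misses of $[0,D]$.

Start with the subset sums of $Y_1$, and apply this remark to each element of $Y_3\cup Y_5$ in turn. We find that the subset sums of $Y_1\cup Y_3\cup Y_5$ miss at most $s_1$ integers of $[0,s']$, where $s'=s_1+s_3+s_5$. Likewise, those of $Y_2\cup Y_4\cup Y_6$ miss at most $s_2$ integers of $[0,s'']$, where $s''=s-s'$.

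We have $s_1+s_2\leqslant\min\{s/3,s',s''\}$. An integer $r\in[s/3,2s/3]$ therefore has

$$\min\{r,\ s-r,\ s',\ s''\}+1>s_1+s_2$$

representations $r=r'+r''$ with integers $r'\in[0,s']$ and $r''\in[0,s'']$. In at least one of them, neither $r'$ nor $r''$ is missed. ∎

### 4.3 Computation of a tour of length $L$

**Lemma 9.** *Let $d(T^-)+C\leqslant L\leqslant d(T^+)-C$, and let $g$ be the output of* `SWITCHES`. *From $T^-$, $T^+$ and any tour $T$ with $d(T)\equiv L\pmod g$, a tour of length $L$ can be computed in time polynomial in $n$ and $M$.*

**Proof.** Since $\Delta\geqslant2C$, lemma 6 applies. Let $F_g$ consist of the members of $F$ whose gain is divisible by $g$, and let $s$ be their total gain. Then

$$|F_g|\geqslant240M-96M=144M,\qquad s/2\leqslant\tfrac12\cdot432M\cdot3M=648M^2.$$

We first install every switch $xaby$ of $F_g$ in $T^-$ and in $T^+$, by moving $a$, $b$ and $y$ in turn to their places behind $x$. This does not disturb the switches already installed. Moving one vertex replaces at most three arcs, so each of the two lengths changes by at most $9M\cdot432M=3888M^2$. As $3888+648<5000$, the number $L-s/2$ lies between the two new lengths.

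Apply lemma 1, taking as blocks the switches of $F_g$ and the remaining single vertices. We obtain a tour $T'$ containing all the switches of $F_g$, with

$$|L-s/2-d(T')|\leqslant3M.$$

Next apply lemma 7 to $T$ and $T'$. The resulting tour $T''$ satisfies $d(T'')\equiv L\pmod g$ and $|d(T'')-d(T')|\leqslant7gM$. Let $F^*$ consist of the switches of $F_g$ that are still subpaths of $T''$, and let $s^*$ be their total gain. At most $7g\leqslant21M$ switches have been lost. Hence $s-s^*\leqslant21gM$ and $s^*\geqslant g|F^*|\geqslant123gM$. It follows that

$$\Bigl|L-d(T'')-\frac{s^*}{2}\Bigr|\leqslant3M+7gM+\frac{21}{2}gM\leqslant\frac{41}{2}gM\leqslant\frac{s^*}{6}. \tag{9}$$

Let $Y$ be the multiset of the gains of $F^*$, each divided by $g$. If $2\leqslant h\leqslant\max Y$, then $g<hg\leqslant3M$, so $hg$ is not light. The number of elements of $Y$ not divisible by $h$ is therefore at least

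$$\nu(hg)-\nu(g)-7g>32(hg-1)-32(g-1)-7g\geqslant25(h-1).$$

By (9) and lemma 8, the integer $(L-d(T''))/g$ is a subset sum of $Y$. Find such a subset by dynamic programming, and flip the corresponding switches in $T''$. The new tour has length $L$. ∎

**Theorem 2.** *For every instance with distances in $\{0,\dots,M\}$ there is an integer $g$, $1\leqslant g\leqslant3M$, with the following property. An integer $L\in[\beta+5000M^2,\ \omega-5000M^2]$ is a tour length if and only if it is congruent modulo $g$ to some tour length. For symmetric instances one can take $g\leqslant2M$.*

**Proof.** If $\Delta<2C$, the interval is empty and we take $g=1$. Otherwise, apply lemma 9 with a best and a worst tour. By lemma 6, $g$ divides a positive gain, which gives both bounds on $g$. ∎

To obtain an algorithm, it remains to decide which residues occur.

**Lemma 10.** *Let $\Delta\geqslant2C$, and let $g$ be the output of* `SWITCHES`. *In time $2^{O(M)}n^{O(1)}$ one can list the residues modulo $g$ of the tour lengths, with one tour for each.*

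**Proof.** Recall that $960M\leqslant|X|\leqslant1728M$. If $n\leqslant3|X|$, use dynamic programming over the paths from a fixed vertex, recording the set of vertices visited, the last vertex and the residue of the length.

Suppose that $n>3|X|$. By lemmata 5 and 6, we can pass to a reduced distance $d'$ with values in $\mathbb Z_g$ that vanishes inside $U$. Call a path *covering* if it contains $X$, has both ends in $U$, and has at most $2|X|$ vertices in $U$.

Tours and covering paths take the same values of $d'$. Indeed, a covering path can be closed through the unused vertices, using only arcs inside $U$. Conversely, at most $2|X|$ vertices of $U$ are adjacent to $X$ on a given tour, and $U$ contains other vertices as well. Short-cut each maximal run of these other vertices. All the arcs deleted or created lie inside $U$, so $d'$ is unchanged. Deleting one of the new arcs leaves a covering path.

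We search for covering paths by color-coding [1]. Put $k=2|X|$. By [15], one can construct in time $2^{O(k)}n^{O(1)}$ a family of $2^{O(k)}\log n$ colorings of $U$ with $k$ colors, such that every set of at most $k$ vertices receives distinct colors in one of them. For each coloring, use dynamic programming over the paths that start in $U$ and repeat no color. Record the visited subset of $X$, the set of colors used, the last vertex and the value of $d'$. There are at most $2^{3|X|}ng$ states. ∎

If lemma 10 finds no tour with the residue of $L$, then there is no tour of length $L$. If it finds one, lemma 9 turns it into a tour of length $L$. This proves our last theorem.

**Theorem 3.** *For distances in $\{0,\dots,M\}$, symmetric or not, interpolation with margin $5000M^2$ is solvable in deterministic time $2^{O(M)}n^{O(1)}$.*

Proposition 1 and the ratio 3/4 of [2] now give the following.

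**Corollary 2.** *Given a symmetric instance with distances in $\{0,\dots,M\}$ and an integer $L\in[\beta+\Delta/4+C,\ \omega-\Delta/4-C]$, one can find a tour of length $L$, or show that none exists, in time $2^{O(M)}n^{O(1)}$.*

### 4.4 Tightness

A *matching instance* is a symmetric instance whose edges of non-zero distance form a matching covering all but two vertices $z$ and $z'$. Every subset of this matching is its intersection with some tour. To see this, visit $z$, one end of each unwanted edge, $z'$, the wanted edges one after another, and finally the other ends of the unwanted edges.

The tour lengths of a matching instance are therefore exactly the subset sums of its non-zero distances. For example, one 1-edge and many 3-edges give the residues 0 and 1 modulo 3. So the tour lengths in theorem 2 need not form a single arithmetic progression.

**Proposition 3.** *In the symmetric case of theorem 2, the bound $2M$ on $g$ cannot be lowered. For $M\geqslant3$, the theorem becomes false, even for symmetric instances, if $5000M^2$ is replaced by $M^2-3M+1$.*

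**Proof.** Split $2r$ vertices into two equal classes, with distance $M$ between the classes and 0 inside them. The tour lengths are $2M,4M,\dots,2rM$. For large $r$, no modulus smaller than $2M$ has the required property.

For the second assertion, take a matching instance with $r$ edges of distance $M$ and $r$ edges of distance $M-1$. Here $\beta=0$. The largest integer that is not a non-negative integer combination of $M$ and $M-1$ is $M^2-3M+1$. So this number is not a tour length, whereas all larger integers up to $r(M-1)$ are. For large $r$, it is therefore congruent to a tour length modulo every $g\leqslant3M$. ∎

**Proposition 4.** *If $M$ is part of the input, written in unary, then interpolation with margin $5000M^2$ is **NP**-hard, even for symmetric instances.*

**Proof.** Let $H$ be a graph on $k$ vertices, and put $M=2k+1$ and $r=5001M$. Take the disjoint union of $V(H)$ and a matching instance with $2r$ edges of distance $M$. Give distance 0 to the edges of $H$, and distance 1 to all other edges meeting $V(H)$.

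Every tour contains between 2 and $2k<M$ edges of distance 1. It contains exactly two if and only if it traverses $V(H)$ along a Hamiltonian path of $H$. Such a path can be combined with any number of matching edges, by inserting it just before $z$ in the tour described above. Hence $L=rM+2$ is a tour length if and only if $H$ has a Hamiltonian path.

Finally, let $T^-$ use no matching edge and let $T^+$ use all of them. Then $d(T^-)<M$ and $d(T^+)\geqslant2rM+2$, so the margin condition holds. ∎
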